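# Stable Monte Carlo Rules of High Degree with Few Points for Isotropic Weights on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubature formula of degree $2k+1$ on $\mathbb R^d$ needs at least $M=\binom{d+k}{k}$ points. For every isotropic weight and every $k=o(d)$, we prove that there is an unbiased randomized formula with $M^{1+o(1)}$ points that is exact for all integrable monomials of degree at most $2k+1$. Its negative coefficients have arbitrarily small total mass, and its variance is at most $M^{-1+o(1)}$ times the squared distance from the integrand to these polynomials. For log-concave isotropic weights, and for $n$ superpolynomial but subexponential in $d$, we obtain a universal algorithm. With $n^{1+o(1)}$ function values, it is as accurate as any randomized algorithm with $n$ values on every class defined by a rate of $L_2$ polynomial approximation. The constants are large, and we give no fast construction.

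## 1. Introduction

Many applications require integrals

$$I_\rho(f)=\int_{\mathbb R^d}f(x)\rho(x)\,dx,\qquad \rho(x)=\omega(|x|)\ge0,\tag{1}$$

where $d$ is large and $|\cdot|$ is the Euclidean norm. Gajda, Li, Plaskota, and Wasilkowski [6] looked for one algorithm that would serve for a wide range of such isotropic weights and of integrands. For the isotropic fractional Wiener process with parameter $\beta\le1/2$, their stratified Monte Carlo method has error asymptotically at most $n^{-1/2}I_\rho(|x|^\beta)$. They observed that it does not profit from additional smoothness. Stochastic spherical-radial rules do profit, being exact for polynomials, but were tied to special weights and lacked general a priori bounds.

We ask how much polynomial exactness can be added to a Monte Carlo method without losing its stability or its rate. A formula of degree $2k+1$ has at least

$$M=\binom{d+k}{k}$$

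points [16], since otherwise the square of some nonzero polynomial of degree at most $k$ vanishes at all of them. Known constructions meet three difficulties.

1. Sparse grids and related formulas [7, 12, 15], as well as the signed designs of Dillon [5], use $O(d^k)$ points for fixed $k$. They rely on substantial negative coefficients, and their stability deteriorates with the degree.

2. Positive formulas are much larger. Tchakaloff's theorem gives $M^{2+o(1)}$ points when $k\to\infty$ and $k=o(d)$. For fixed $k$ and isotropic weights, Kuperberg [13] obtained $O(d^{2k-1})$ points from error-correcting codes; see also [5, 18]. This approach degrades as $k$ grows. Already the binary BCH arrays have about $d^k$ rows, which is $M^{1/(1-a)+o(1)}$ for $k\approx d^a$ and exceeds $M^2$ when $a>1/2$.

3. The stochastic formulas of Haber [10] and of Genz and Monahan [8] are explicit for low degrees. Stable randomized formulas based on least squares [14] allow any degree, but need at least as many points as the dimension of the polynomial space.

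We show that, for every $k=o(d)$, the lower bound $M$ has the right exponent even if stability and the Monte Carlo rate are also required. For instance, let $\rho$ be an isotropic probability density with finite moments, and fix $\varepsilon>0$. Theorem 1 gives an unbiased formula $\mathcal Q(f)=\sum_{i\le n}v_if(x_i)$ with

$$n=M^{1+o(1)},\qquad \sum_i|v_i|\le1+\varepsilon,\qquad \mathbb E\,|I_\rho(f)-\mathcal Q(f)|^2\le n^{-1+o(1)}\inf_{\deg p\le2k+1}\|f-p\|_{L_2(\rho)}^2 .$$

Here $o(1)\to0$ as $k/d\to0$, uniformly in $\rho$ and $f$. For $k=\lfloor cd\rfloor$ with a small constant $c$, the formula is exponentially smaller than Tchakaloff's bound, and its negative coefficients are exponentially small. We know of no earlier formulas for the sphere, or for general isotropic weights, with bounded $\sum|v_i|$ and $M^{2-\delta}$ points as $k\to\infty$, for any fixed $\delta>0$.

Heavy tails are also covered. Under the moment condition of [6] alone, the error for the fractional Wiener process is at most $n^{-1/2+o(1)}I_\rho(|x|^\beta)$. In Section 4 we prove the universal optimality stated in the abstract. We also determine the logarithmic size of approximate spherical designs of every degree $o(d)$.

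The construction uses points with few nonzero coordinates. On such points, odd monomials are cheap to cancel, and only about $M$ even monomials remain. The main step shows that a sparse random vector differs from a uniform one, as seen by bounded polynomials, almost entirely in harmonics of degree much smaller than $k$. A small set of rotations removes those harmonics.

Sparse points of this kind are classical [7, 9], as is thinning by orthogonal arrays [13, 18]. Extrapolation in a reciprocal parameter is Richardson's idea, and we control it as in the polynomial method; compare [3].

We do not obtain exactly positive coefficients, and we do not remove the factors $n^{o(1)}$. The spherical part of the formula comes from existence arguments with large constants, so we report no numerical tests.

## 2. The algorithm

Let $d\ge2$, $1\le k\le d$, and $0<\varepsilon\le1$. Put

$$L=2+\ln(d/k),\qquad \Lambda=(L/\varepsilon)^k,\qquad r=1+\lfloor k/L\rfloor .$$

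Then

$$(d/k)^k\le\binom dk\le M\le(2ed/k)^k\le e^{kL},\qquad \Lambda\ge2^k,\qquad k/L<r\le k.\tag{2}$$

In particular, $\Lambda=M^{o(1)}$ when $\varepsilon$ is fixed and $k/d\to0$. The letter $C$ denotes absolute constants, which may change from line to line. We write $\Pi_m$ for the polynomials of degree at most $m$, and $\mu$ for the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^d$.

Choose a measurable radial function $h(x)=h(|x|)$, positive for $x\neq0$, with $0<I_\rho(h)<\infty$. The main examples are $h=1$ and $h=|x|^\beta$. Let $\kappa$ be the probability on $(0,\infty)$ with density proportional to $h(t)\omega(t)t^{d-1}$. Then

$$I_\rho(f)=I_\rho(h)\iint \frac{f(t\theta)}{h(t)}\,d\kappa(t)\,d\mu(\theta).$$

Let $\Pi^\rho$ be the span of the $\rho$-integrable monomials of degree at most $2k+1$.

For the radial part we use a theorem on moment sets [19]. Given a Borel probability $\kappa$ on $(0,\infty)$ and $q$ integrable functions, there is a random probability $\hat\kappa$ with at most $q+1$ atoms such that $\mathbb E\hat\kappa=\kappa$ and, almost surely, $\hat\kappa$ gives each of these functions the same integral as $\kappa$. We apply it to those of the functions $t^j/h(t)$, $0\le j\le2k+1$, that are $\kappa$-integrable.

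For the spherical part, take points $\theta_a\in\mathbb S$ and real numbers $w_a$, $1\le a\le n_0$. Draw a uniformly distributed orthogonal matrix $U$ and copies $\hat\kappa_a$ of $\hat\kappa$, all independent. The algorithm is

$$\mathcal Q(f)=I_\rho(h)\sum_{a=1}^{n_0}w_a\int\frac{f(tU\theta_a)}{h(t)}\,d\hat\kappa_a(t)=\sum_{i=1}^nv_if(x_i),$$

where $n=(2k+3)n_0$ and zero coefficients are allowed.

**Theorem 1.** *There is a choice of $\theta_a$ and $w_a$, depending only on $d,k,\varepsilon$, such that the following hold for all $\rho$ and $h$ as above.*

*(a) The number of points satisfies $n\le\Lambda^CM$.*

*(b) The algorithm is unbiased for every $\rho$-integrable $f$, and almost surely exact on $\Pi^\rho$.*

*(c) It is stable: almost surely $\sum_i|v_i|h(x_i)\le(1+\varepsilon^r)I_\rho(h)$, and*

$$\mathbb E\sum_i|v_if(x_i)|\le(1+\varepsilon^r)\,I_\rho(|f|).$$

*(d) For every $\rho$-integrable $f$,*

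$$\mathbb E\,|I_\rho(f)-\mathcal Q(f)|^2\le\frac{\Lambda^C}{M}\,I_\rho(h)\,\inf_{p\in\Pi^\rho}I_\rho\!\left(\frac{(f-p)^2}{h}\right).$$

If $f$ is a measurable random process with $\mathbb Ef(x)^2\le h(x)^2$, then (a), (d) with $p=0$, and Fubini's theorem bound the root mean square error by $\Lambda^Cn^{-1/2}I_\rho(h)$. Taking $h=|x|^\beta$ gives the bound for the fractional Wiener process stated in the introduction.

## 3. Proof

### 3.1. Reduction to the sphere

In this section polynomials are regarded as functions on $\mathbb S$, with maximum norm $\|\cdot\|_\infty$. For a signed measure $\nu$ we write $\nu(p)=\int p\,d\nu$. Its positive and negative parts are $\nu^\pm$, and its total variation is $\|\nu\|$. *Symmetric* means invariant under permutations and sign changes of the coordinates.

Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S$, normalized by $P_j(1)=1$, and put

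$$[\nu]_j^2=\iint P_j(x\cdot y)\,d\nu(x)\,d\nu(y).$$

We use the following standard facts; see [4]. The quantity $[\nu]_j$ is a rotation invariant seminorm. It is at most $\|\nu\|$, and it vanishes if $\nu$ annihilates the spherical harmonics of degree $j$. If $\nu(1)=1$ and $F=\sum_jF_j$ is the harmonic expansion of $F\in L_2(\mu)$, then

$$\mathbb E\,|\nu(F\circ U)-\mu(F)|^2=\sum_{j\ge1}[\nu]_j^2\,\|F_j\|_{L_2(\mu)}^2.\tag{3}$$

**Proposition.** *There is a signed measure $\nu$ on $\mathbb S$ with at most $\Lambda^CM$ atoms such that $\nu=\mu$ on $\Pi_{2k+1}$, $\|\nu\|\le1+\varepsilon^r$, and $[\nu]_j^2\le\Lambda^C/M$ for all $j\ge1$.*

We first deduce Theorem 1. Write $\nu=\sum_aw_a\delta_{\theta_a}$, repeating points so that $|w_a|\le1/M$. This adds at most $2M$ terms and gives $\sum_aw_a^2\le2/M$. Part (a) follows.

Each $U\theta_a$ has distribution $\mu$, and $\mathbb E\hat\kappa_a=\kappa$. This gives unbiasedness and (c). A monomial of degree $j$ satisfies $f(t\theta)=t^jf(\theta)$, and both factors are integrated exactly. This completes (b).

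By exactness it suffices to prove (d) with $p=0$. Let $\phi=f/h$ and $F(\theta)=\int\phi(t\theta)\,d\kappa(t)$. Given $U$, the variable $\mathcal Q(f)/I_\rho(h)$ has mean $\nu(F\circ U)$. By independence and Jensen's inequality, its conditional variance is at most $\sum_aw_a^2\int\phi(tU\theta_a)^2d\kappa(t)$. By (3), its total variance is therefore at most

$$\frac{\Lambda^C+2}{M}\iint\phi(t\theta)^2\,d\kappa\,d\mu=\frac{\Lambda^C+2}{M}\cdot\frac{I_\rho(f^2/h)}{I_\rho(h)}.$$

This is (d). It remains to prove the Proposition.

### 3.2. Sparse points

Let $T_s\subset\mathbb S$ be the finite set of points

$$\bigl(\pm\sqrt{n_1/N},\dots,\pm\sqrt{n_d/N}\,\bigr),\qquad n_i\in\{0,1,2,\dots\},\quad 1\le N=\sum_in_i\le s.$$

Each has at most $s$ nonzero coordinates. In Lemmas 1 and 2, $m\ge r$ is an integer and $\lambda=m/r$.

We need two estimates for a Poisson or binomial variable $N$ with mean $\tau\ge2m$:

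$$\mathbb E(N/\tau)^m\le e^{m^2/\tau},\qquad \mathbb E\bigl[(N/\tau)^m;\,N>s\bigr]\le e^{2\tau-s/2}.\tag{4}$$

Both follow from $x\le e^{x-1}$ and $\mathbb Ee^{uN}\le\exp(\tau(e^u-1))$. For the first take $u=m/\tau$. For the second note that $(N/\tau)^m\le e^{N/2}\le e^{N-s/2}$ when $N>s$, and take $u=1$.

**Lemma 1.** *Let $s\ge48m\lambda^3$. Every symmetric linear functional $R$ on $(\Pi_{2m+1},\|\cdot\|_\infty)$ is represented by a symmetric signed measure on $T_s$ with total variation at most $2e^{2r}\|R\|$.*

*Proof.* By the Hahn–Banach theorem and symmetrization, it suffices to show that

$$\|p\|_\infty\le2e^{2r}\max_{T_s}|p|\tag{5}$$

for symmetric $p\in\Pi_{2m+1}$. On $\mathbb S$ we can write $p(x)=q(x_1^2,\dots,x_d^2)$, where $q$ is homogeneous of degree $m$.

Fix $x\in\mathbb S$. Let $Z_i$ be independent Poisson variables with means $\tau x_i^2$, and let $N=\sum_iZ_i$. The $a$th moment of a Poisson variable is a monic polynomial of degree $a$ in its mean. Hence

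$$\mathbb E\,q(Z/\tau)=\varphi(1/\tau)$$

for a polynomial $\varphi$ of degree at most $m$ with $\varphi(0)=p(x)$.

For $N\ge1$ we have $q(Z/\tau)=(N/\tau)^mq(Z/N)$, and $q(Z/N)$ is a value of $p$ on $T_s$ if $N\le s$. So (4) gives, for $2m\lambda\le\tau\le8m\lambda^3$,

$$|\varphi(1/\tau)|\le e^{r/2}\max_{T_s}|p|+e^{-8m}\|p\|_\infty .$$

The endpoints of this range have ratio $4\lambda^2$. By the extremal property of Chebyshev polynomials, $|\varphi(0)|$ is at most the right-hand side multiplied by

$$\left(\frac{2\lambda+1}{2\lambda-1}\right)^m\le e^{3m/(2\lambda)}=e^{3r/2}.$$

Taking the maximum over $x$ and using $e^{3r/2-8m}\le1/2$ gives (5). $\square$

### 3.3. A nearly positive measure

**Lemma 2.** *Put $\eta=\varepsilon/(48e^2)$, $\tau=(4e^6/\eta)^4m\lambda^3$, and $s=\lceil6\tau\rceil$. Assume $s\le d$. Then there are a symmetric signed measure $\nu_1$ on $T_s$ and a symmetric $g\in\Pi_{r-1}$ such that*

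$$\mu(g)=1,\qquad\|\nu_1^-\|\le\varepsilon^r/4,\qquad\nu_1(p)=\mu(gp)\quad\text{for all }p\in\Pi_{2m+1}.$$

*Proof.* Let $X$ have independent coordinates, equal to $\pm\tau^{-1/2}$ with probability $\tau/(2d)$ each and to zero otherwise. Let $G$ and $G'$ be centered Gaussian vectors with covariance $d^{-1}\mathrm{Id}$. Take $X,G,G'$ independent.

Define $b_a=\mathbb E(X_1+iG_1')^a$, and $b_\alpha=\prod_lb_{\alpha_l}$ for a multi-index $\alpha$. The variables $X_1$ and $G'_1$ are symmetric and have the same variance, so $b_0=1$ and $b_1=b_2=b_3=0$. For $a\ge4$, since $\tau\le d$,

$$|b_a|\le2^{a-1}\left(\frac\tau d\,\tau^{-a/2}+\Bigl(\frac ad\Bigr)^{a/2}\right)\le\frac\tau d\left(\frac{4a}{\tau}\right)^{a/2}.\tag{6}$$

Let $p$ be a homogeneous polynomial of degree $2m$ on $\mathbb R^d$ with $\|p\|_\infty\le1$, and expand

$$\tilde p(y)=\mathbb E\,p(y+G)=\sum_\alpha c_\alpha y^\alpha .$$

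Every nonconstant monomial in $G+iG'$ has mean zero. Therefore

$$\mathbb E\,p(X)=\mathbb E\,\tilde p(X+iG')=\sum_\alpha c_\alpha b_\alpha.\tag{7}$$

*Terms of low order.* Gaussian integration by parts gives $\alpha!\,c_\alpha=\mathbb E[p(G)H_\alpha(G)]$, where $H_\alpha$ is a polynomial of degree $|\alpha|$. Integrating out $|G|$, we obtain

$$\sum_{|\alpha|<r}c_\alpha b_\alpha=\mu(g_0p)$$

for a symmetric $g_0\in\Pi_{r-1}$ that does not depend on $p$.

*Terms of high order.* By Banach's theorem [1], a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. Hence $|p(u+iv)|\le(|u|+|v|)^{2m}$ for real $u,v$. Also

$$\mathbb E|G|^{2m}=\prod_{l=0}^{m-1}(1+2l/d)\le(1+m/d)^{2m}.$$

Let $r\le j\le2m$. For $y\in\mathbb C^d$ with $|y|\le j/m$, Minkowski's inequality now gives

$$|\tilde p(y)|\le\left(1+\frac md+\frac{2j}m\right)^{2m}\le e^{5j},$$

where we used $2m^2/d\le r$. For $|\alpha|=j$, Cauchy's estimate with radii $\sqrt{j\alpha_l}/m$ yields

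$$|c_\alpha|\le\left(\frac{e^5m}{\sqrt j}\right)^j\prod_{\alpha_l>0}\alpha_l^{-\alpha_l/2}.\tag{8}$$

If $b_\alpha\ne0$, then $\alpha$ has $\ell\le j/4$ nonzero entries. For each $\ell$ there are at most $\binom d\ell\binom{j-1}{\ell-1}$ such $\alpha$. Since $\tau\ge j$, we have $\tau^\ell/\ell!\le e^j(\tau/j)^{j/4}$. Combining (6) and (8),

$$\sum_{|\alpha|=j}|c_\alpha b_\alpha|\le\left(\frac{2e^5m}{\sqrt{j\tau}}\right)^j\sum_{1\le\ell\le j/4}\binom{j-1}{\ell-1}\frac{\tau^\ell}{\ell!}\le\left(\frac{4e^6m}{j^{3/4}\tau^{1/4}}\right)^j\le\eta^j.$$

The last step uses $m^4/j^3\le m\lambda^3$. Summing over $j\ge r$ in (7), we find

$$|\mathbb E\,p(X)-\mu(g_0p)|\le2\eta^r.\tag{9}$$

*The measure.* Let $N$ be the number of nonzero coordinates of $X$, so that $|X|^2=N/\tau$. Define a positive symmetric measure on $T_s$ by

$$\pi(F)=\mathbb E\bigl[|X|^{2m}F(X/|X|);\ 1\le N\le s\bigr].$$

By (4), $|\pi(p)-\mathbb Ep(X)|\le e^{-\tau}\le\eta^r$.

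The functional $R(F)=\pi(F)-\mu(g_0F)$ vanishes on odd functions. The even part of an element of $\Pi_{2m+1}$ agrees on $\mathbb S$ with a homogeneous polynomial of degree $2m$. So (9) gives $\|R\|\le3\eta^r$ on $\Pi_{2m+1}$. By Lemma 1, $R$ is represented by a symmetric measure $\sigma$ on $T_s$ with

$$\|\sigma\|\le6(e^2\eta)^r\le\varepsilon^r/8.$$

Finally, (9) with $p=|x|^{2m}$ gives $\mu(g_0)\ge\mathbb E|X|^{2m}-2\eta^r\ge1/2$. Take $\nu_1=(\pi-\sigma)/\mu(g_0)$ and $g=g_0/\mu(g_0)$. $\square$

### 3.4. Reducing the number of points

**Lemma 3.** *Let $2k+1\le s\le d$ and $D=\sum_{i\le2k+1}\binom si$. For every symmetric probability $\pi$ on $T_s$ there is a probability $\hat\pi$ with at most $sMD^2$ atoms such that $\hat\pi=\pi$ on $\Pi_{2k+1}$ and*

$$[\hat\pi-\pi]_j^2\le2^{k+2}D^3\Big/\binom dk\qquad\text{for all }j\ge1.$$

*Proof.* Consider the amplitude vector $(|x_1|,\dots,|x_d|)$ of $x\in T_s$. Functions of at most $k$ amplitudes are linear combinations of indicators that prescribe nonzero amplitudes on a set of $i\le k$ coordinates. On a given set there are at most $s\binom si$ possible prescriptions. Since $\sum_{i\le k}\binom di\le M$, these indicators span a space of dimension at most $sMD$, and this space contains the constants. By Carathéodory's theorem, some distribution on at most $sMD$ amplitude vectors has the same $k$-dimensional marginals as the amplitudes under $\pi$.

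For each chosen amplitude vector, distribute the signs on its support so that any $2k+1$ or fewer of them are independent and uniform. By Carathéodory's theorem again, $D$ sign patterns suffice. This defines $\hat\pi$.

The measures $\hat\pi$ and $\pi$ agree on all functions of at most $k$ coordinates. A monomial of degree at most $2k+1$ with an odd exponent has integral zero under both. If all its exponents are even, it involves at most $k$ coordinates. Thus $\hat\pi=\pi$ on $\Pi_{2k+1}$.

For $x,y\in T_s$, let $O$ be the intersection of their supports. For $S\subset\{1,\dots,d\}$ put

$$\Delta_S(x,y)=\sum_{V\subset S}(-1)^{|S\setminus V|}P_j\Bigl(\sum_{l\in V}x_ly_l\Bigr).$$

Then $\Delta_S=0$ unless $S\subset O$. Moreover $|\Delta_S|\le2^{|S|}$ and $P_j(x\cdot y)=\sum_S\Delta_S$.

The terms with $|S|<k$ integrate to zero against $(\hat\pi-\pi)^{\otimes2}$. Their sum equals $P_j(x\cdot y)$ when $|O|<k$, and otherwise differs from it by at most $1+2^{k-1}D\le2^kD$. Hence

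$$[\hat\pi-\pi]_j^2\le2^kD\sum_{|S|=k}\bigl((\hat\pi+\pi)\{x:S\subset\operatorname{supp}x\}\bigr)^2 .$$

Both measures give the event in braces the same probability. By the symmetry of $\pi$, this probability is at most $\binom sk/\binom dk\le D/\binom dk$. The bound follows. $\square$

### 3.5. Proof of the Proposition

Let $B=\lceil AL/\varepsilon\rceil$, where $A$ is a sufficiently large absolute constant. Then $B^k\le\Lambda^C$.

If $d<kB^9$, then $M\le\Lambda^C$. Tchakaloff's theorem gives a positive formula of degree $2k+1$ with at most $\binom{d+2k+1}{2k+1}\le M^3$ points. It has $[\nu]_j\le1$, so it satisfies the Proposition. We therefore assume $d\ge kB^9$.

Set $K=kB$ and $m=2049K$. By (2), $\lambda\le2049BL$. The number $s$ of Lemma 2 thus satisfies $s\le CkB^8\le kB^9\le d$, and the lemma provides $\nu_1$ and $g$. Note that $\|\nu_1\|\le2$.

Since $r-1\le k/L$,

$$\dim\Pi_{r-1}\le(2edL/k)^{k/L}\le e^{2k}.\tag{10}$$

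The reproducing kernel of $\Pi_{r-1}$ in $L_2(\mu)$ is bounded by this dimension, and integrating it against $\nu_1$ reproduces $g$. Hence $\|g\|_\infty\le2e^{2k}$.

*Step 1: suppressing points with large coordinates.* Given $x\in\mathbb S$, draw $2048K$ independent indices with probabilities $x_1^2,\dots,x_d^2$. Call a draw a repeat if its index has appeared before. Let $\Psi(x)$ be the probability of at most $32K$ repeats. This is a symmetric polynomial of degree $4096K$, and $0\le\Psi\le1$ on $\mathbb S$.

Under $\mu$, the vector $(x_l^2)$ has the Dirichlet distribution with all parameters $1/2$. The draws then form a Pólya urn. After $i$ draws, the conditional probability of a repeat is at most $(i+i/2)/(i+d/2)\le6144K/d$. Since $d/K\ge B^8$,

$$\mu(1-\Psi)\le\binom{2048K}{32K}\left(\frac{6144K}{d}\right)^{32K}\le e^{-K}.$$

By Lemma 1, the functional $p\mapsto\mu((1-\Psi)gp)$ on $\Pi_{2m+1}$ is represented by a symmetric measure $\sigma_2$ on $T_s$ with

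$$\|\sigma_2\|\le4e^{4k-K}\le e^{-K/2}/4\le\varepsilon^r/4.$$

Put $\nu_2=\Psi\nu_1+\sigma_2$. If $p\in\Pi_{2K+1}$, then $\Psi p\in\Pi_{2m+1}$, and so

$$\nu_2(p)=\mu(gp)\qquad\text{for all }p\in\Pi_{2K+1}.\tag{11}$$

Since $\nu_2(1)=1$ and $\|\nu_2^-\|\le\varepsilon^r/2$, we have $\|\nu_2\|\le1+\varepsilon^r$.

*Step 2: very high degrees.* We claim that

$$[\nu_2]_j\le M^{-1/2}\qquad\text{for }j>2K+1.\tag{12}$$

Let $E(x)=\{l:x_l^2>1/(32K)\}$, a set with at most $32K$ elements. Call $x$ *spread* if $\sum_{l\in E(x)}x_l^2\le1/16$.

If $x$ is not spread, the number of draws that fall in $E(x)$ has mean greater than $128K$. Having at most $32K$ repeats forces this number to be at most $64K$. Chernoff's inequality gives $\Psi(x)\le e^{-16K}$.

If $x$ is spread, take any $y\in\mathbb S$ and let $u=\sum_l\epsilon_lx_ly_l$ with independent uniform signs $\epsilon_l$. The Cauchy–Schwarz inequality on $E(x)$ and Khintchine's inequality on its complement give

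$$(\mathbb Eu^{2K})^{1/(2K)}\le\frac14+\sqrt{\frac{2K}{32K}}=\frac12.$$

Laplace's formula states that $P_j(u)=\mathbb E_\zeta(u+i\sqrt{1-u^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one, and $\mathbb E\zeta^{2K}\le(K/(d-1))^K$. Thus, for $j\ge2K$,

$$\mathbb E|P_j(u)|\le\mathbb E(u^2+\zeta^2)^K\le\left(\frac14+\frac K{d-1}\right)^K\le2^{-K}.$$

The restriction of $|\nu_1|$ to the spread points is invariant under sign changes. Splitting $\Psi\nu_1$ into its spread and remaining parts, we obtain

$$[\nu_2]_j\le2\cdot2^{-K/2}+2e^{-16K}+e^{-K/2}.$$

This implies (12), because $K\ge AkL$ and $M\le e^{kL}$.

*Step 3: thinning.* Apply Lemma 3 to the normalizations of $\nu_2^+$ and, if it is nonzero, of $\nu_2^-$. Here $s\le\Lambda^C$ and $D\le(eB^9)^{3k}\le\Lambda^C$. Using (2), we obtain a signed measure $\nu_3$ with at most $\Lambda^CM$ atoms such that

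$$\nu_3=\nu_2\ \text{ on }\Pi_{2k+1},\qquad\|\nu_3\|\le1+\varepsilon^r,\qquad[\nu_3-\nu_2]_j^2\le\Lambda^C/M\quad(j\ge1).\tag{13}$$

*Step 4: rotating.* The average of $g\circ W^{-1}$ over all orthogonal matrices $W$ is $\mu(g)=1$. By Carathéodory's theorem and (10), there are at most $e^{2k}$ orthogonal matrices $W_i$ and convex coefficients $z_i$ with $\sum_iz_i\,g\circ W_i^{-1}=1$. For a measure $\xi$, define $\bar\xi(F)=\sum_iz_i\,\xi(F\circ W_i)$.

We take $\nu=\bar\nu_3$. It has at most $\Lambda^CM$ atoms, and $\|\nu\|\le1+\varepsilon^r$. By (11), $\bar\nu_2=\mu$ on $\Pi_{2K+1}$. By (13), it follows that $\nu=\mu$ on $\Pi_{2k+1}$. Finally,

$$[\nu]_j\le[\nu_3-\nu_2]_j+[\bar\nu_2]_j .$$

The last term is zero for $1\le j\le2K+1$, and at most $M^{-1/2}$ for larger $j$ by (12). Together with (13), this proves the Proposition and Theorem 1. $\square$

## 4. Optimality results

We first compare $\mathcal Q$ with all randomized algorithms, including adaptive and nonlinear ones. Given numbers $\gamma_0\ge\gamma_1\ge\dots\ge0$, let

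$$F_\gamma=\Bigl\{f:\ \inf_{p\in\Pi_{j-1}}\|f-p\|_{L_2(\rho)}\le\gamma_j\ \text{ for all }j\ge0\Bigr\},\qquad\Pi_{-1}=\{0\}.$$

The error of an algorithm on $F_\gamma$ is the supremum, over $f\in F_\gamma$, of its root mean square error. The sequence $\gamma$ is arbitrary and may depend on $d$.

**Theorem 2.** *Let $\rho$ be a log-concave probability density of the form (1), and let $1\le k\le d$. Every randomized algorithm that uses at most $\frac12\binom dk$ function values has error on $F_\gamma$ at least*

$$\frac{\gamma_{2k}}{10\,(9e)^k\sqrt M}.$$

*With $h=1$, the mean of at most $\Lambda^C$ independent copies of $\mathcal Q$ has error no larger than this, simultaneously for all $\gamma$.*

*Proof.* By Theorem 1(d), one copy has squared error at most $\Lambda^C\gamma_{2k+2}^2/M$. The upper bound follows from unbiasedness.

For the lower bound we use Bakhvalov's passage to the average case and a rank argument; compare [11]. Let $m_j=I_\rho(|x|^j)$, and put

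$$A_x=x^{\otimes k}(x^{\otimes k})^T,\qquad\bar A=\int A_x\,d\mu(x).$$

Let $f(x)=\langle Y,A_x\rangle$, where $Y$ is a matrix of independent standard Gaussian variables and the inner product is the Hilbert–Schmidt one. Then

$$f\in\Pi_{2k},\qquad\mathbb E\|f\|_{L_2(\rho)}^2=m_{4k},\qquad I_\rho(f)=m_{2k}\langle Y,\bar A\rangle .$$

The $\binom dk$ symmetrized products of $k$ distinct coordinate vectors are orthogonal eigenvectors of $\bar A$, with eigenvalue

$$\frac{k!}{d(d+2)\cdots(d+2k-2)}\ge\left(\frac k{3ed}\right)^k.$$

Let $n\le\frac12\binom dk$. By the Eckart–Young theorem and (2), the distance from $\bar A$ to the matrices of rank at most $n$ is at least $\delta=(3e)^{-k}(2M)^{-1/2}$.

Fix the random choices of the algorithm. Given its $n$ adaptively chosen values of $f$, the integral $I_\rho(f)$ is Gaussian. Its standard deviation is $m_{2k}$ times the distance from $\bar A$ to the span of the matrices $A_{x_i}$ at the sampled points; see [17, Chapter 6]. This is at least $m_{2k}\delta$. So the error is at least $m_{2k}\delta/2$ with probability greater than $0.6$, and this holds with the corresponding scaling for every fixed multiple of $f$.

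By Markov's inequality, the function $\gamma_{2k}f/(2\sqrt{m_{4k}})$ belongs to $F_\gamma$ with probability at least $3/4$. Both events occur with probability greater than $1/3$. Averaging over the random choices, the squared error on $F_\gamma$ is at least

$$\frac{\gamma_{2k}^2\,\delta^2\,m_{2k}^2}{48\,m_{4k}}.$$

For log-concave $\omega$, the function $u\mapsto\Gamma(u)^{-1}\int_0^\infty t^{u-1}\omega(t)\,dt$ is log-concave [2]. Hence

$$\frac{m_{4k}}{m_{2k}^2}\le\frac{\Gamma(d+4k)\Gamma(d)}{\Gamma(d+2k)^2}\le\left(1+\frac{2k}d\right)^{2k}\le9^k,$$

and the lower bound follows. $\square$

**Corollary 1.** *Fix $\varepsilon$, and let $d\to\infty$ with $\ln n/\ln d\to\infty$ and $\ln n=o(d)$. For each log-concave probability density of the form (1), there is an unbiased linear algorithm with $n^{1+o(1)}$ points and $\sum_i|v_i|\le1+\varepsilon$ that is, on every class $F_\gamma$, at least as accurate as every randomized algorithm using at most $n$ function values.*

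*Proof.* Take the least $k$ with $\binom dk\ge2n$. Then $k=o(d)$ and $\binom dk\le2nd$. By (2), $\Lambda^CM=n^{1+o(1)}$. Apply Theorem 2. $\square$

Negative coefficients can be avoided if exactness is relaxed. Let $N(d,k,\varepsilon)$ be the least number $N$ of points $\theta_1,\dots,\theta_N\in\mathbb S$, with repetitions allowed, such that

$$\Bigl|\frac1N\sum_{a=1}^Np(\theta_a)-\mu(p)\Bigr|\le\varepsilon\|p\|_\infty\qquad\text{for all }p\in\Pi_{2k+1}.$$

**Corollary 2.** *For $d\ge2$, $1\le k\le d$, and $0<\varepsilon<1$,*

$$(1-\varepsilon)^2(d/k)^k\le N(d,k,\varepsilon)\le\Lambda^CM.$$

*In particular, $\ln N(d,k,\varepsilon)\sim k\ln(d/k)$ when $\varepsilon$ is fixed and $k/d\to0$.*

*Proof.* Take $\nu$ from the Proposition with $\varepsilon/2$ in place of $\varepsilon$, and let $n_0$ be its number of atoms. The probability $\nu^+/\|\nu^+\|$ differs from $\nu$ by at most $\varepsilon/2$ in total variation. Rounding its masses to multiples of $1/N$, with $N=\lceil2n_0/\varepsilon\rceil$ and the total mass preserved, costs at most another $\varepsilon/2$. This gives the upper bound.

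For the lower bound, let $H$ be the orthogonal projection onto the span of the tensors $\theta_a^{\otimes k}$, and put $p(x)=|Hx^{\otimes k}|^2$. Then $0\le p\le1$ on $\mathbb S$, and $p(\theta_a)=1$ for all $a$. Therefore

$$1-\varepsilon\le\mu(p)=\langle H,\bar A\rangle\le\left(N\iint(x\cdot y)^{2k}\,d\mu\,d\mu\right)^{1/2}\le\bigl(N(k/d)^k\bigr)^{1/2}.\qquad\square$$
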